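# Nested Voting Attains the Sharp Low-Degree Noise Threshold for Additive Clusters in Arrays of Order at Least Four

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the implanted additive bicluster problem in arrays of any fixed order $d\ge4$. A subarray of side $k$, additive modulo a fixed $L$, is implanted in a random array of side $n$. Each of its entries is kept with probability $\rho$ and randomized otherwise. Let $\gamma=(2^d-1)^{2^d-1}/(2^d-2)^{2^d-2}$ and fix $\epsilon>0$. We give a polynomial-time voting algorithm that, with high probability, recovers the location and all error-free entries of the cluster when $\gamma k^d\rho^{2^{d+1}-4}\ge1+\epsilon$ and $(k^2/n)^{2d-1}\rho^{2^{d+1}}\ge n^\epsilon$. For a uniformly random additive pattern, we prove matching lower bounds against estimators of small polynomial degree. The first condition is sharp, including the constant $\gamma$. The second is sharp in the exponent when $k\ge\sqrt n$ and indices join the cluster independently. The main tool is a stability version of the balanced lower bound theorem for facets: for $d\ge4$, a balanced minimal $(d-1)$-cycle with $\Delta$ facets more than the lower bound is assembled from cross-polytopes with only $O(\Delta)$ faulty adjacencies.

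**Key words:** additive bicluster, computational threshold, low-degree estimator, lower bound theorem, voting.

## 1. INTRODUCTION

Expression levels are often measured along several axes at once, such as gene, individual, tissue, and time. As with matrices, one wants to find subarrays that follow a coherent pattern.

For matrices, Xiao et al. (2008) studied an additive bicluster implanted in a random background. Their algorithm subtracts a reference row, which cancels the unknown column effects, and then lets the entries vote. It succeeds for biclusters of side $\Omega(\sqrt{n\log n})$ at a sufficiently small constant noise rate. Their work raises two questions. How much noise can voting withstand? Can another efficient method withstand more? We answer both for arrays of order $d\ge4$, the second within the class of low-degree estimators.

An array of *order* $d$ has $d$ directions, each with its own set of *indices*. A *cell* consists of one index from each direction. Fixing one index gives a *slice*, and fixing $d-1$ indices gives a *line*. Entries lie in $\mathbb Z_L$. The integers $d\ge4$ and $L\ge2$ are fixed.

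**Additive model:** An array is *additive* if it is a sum of $d$ arrays, the $i$th of which does not depend on the $i$th index. Any two parallel slices then differ by an additive array of order $d-1$. For matrices, this is the model of Xiao et al. read modulo $L$. It includes all arrays that are additive over the integers.

**The probabilistic model:** Let $B=(b_\sigma)$ be an additive array on a box of side $k$, called the *cluster*, inside an array of side $n$. The input $A=(a_\sigma)$ has independent entries. Outside the cluster they are uniform. Inside, $a_\sigma=b_\sigma$ with probability $\rho=1-\theta$, and $a_\sigma$ is uniform with probability $\theta$.

**The implanted additive cluster problem:** Given $A$, $k$, and $\theta$, find the cluster and the array $B$.

**Our results:** Put
$$q=2^d-1,\qquad \mu=\frac{2^d-2}{d},\qquad \gamma=\frac{q^q}{(q-1)^{q-1}},$$
$$\Phi=\gamma k^d\rho^{2\mu d},\qquad \Psi=(k^2/n)^{2d-1}\rho^{2^{d+1}}.$$
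A function of $A$ has *degree* at most $D$ if it is a sum of functions of at most $D$ entries each. For every fixed $\epsilon\in(0,1)$ there is $\delta>0$ for which the following hold.

1. If $\Phi\ge1+\epsilon$ and $\Psi\ge n^\epsilon$, a polynomial-time voting algorithm solves the problem exactly with probability $1-o(1)$, for every cluster and every $B$ (Theorem 6).
2. If $\Phi\le1-\epsilon$ and $B$ is uniformly random, every function of degree at most $k^\delta$ has correlation $O(\rho)$ with a given entry of $B$, even when the cluster is known (Theorem 14). Reading the noisy entry already gives correlation $\rho$.
3. If $\Psi\le n^{-\epsilon}$, $k\ge\sqrt n$, $B$ is uniformly random, and indices join the cluster independently with probability $k/n$, then functions of degree at most $n^\delta$ predict membership asymptotically no better than a constant (Theorem 15).

The statistic used to estimate an entry has degree $O(\log k)$, so $\Phi=1$ is a sharp threshold for low-degree estimation. For $d=4$ it reads $k^4\rho^{28}=14^{14}/15^{15}$. Exhaustive search over $B$ in a known cluster recovers almost all entries once $k\rho^2\to\infty$, by Hoeffding's inequality and a union bound over at most $L^{dk^{d-1}}$ arrays. The threshold is therefore computational. Low-degree bounds are standard evidence of hardness, but they do not rule out all polynomial-time algorithms.

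For matrices with $k=n$, the problem is a form of group synchronization, where spectral methods work down to $\rho$ of order $k^{-1/2}$ (Singer, 2011; see Kunisky, 2024, for low-degree bounds). Two classical ideas from Reed–Muller decoding apply at higher orders. Repeatedly subtracting a reference slice, as in recursive decoding (Dumer, 2004), leads to a matrix and requires $\rho\gtrsim k^{-1/2^{d-1}}$. Voting over the shortest parity checks, in the spirit of Reed (1954), requires $\rho\gtrsim k^{-d/(2^{d+1}-2)}$. For $d=4$ these bounds are $k^{-1/8}$ and $k^{-2/15}$, while the threshold is of order $k^{-1/7}$.

The closest earlier work on estimation is that of Sohn and Wein (2025). They proved sharp low-degree thresholds for planted submatrices and related models, in which the hidden variables belong to single indices. Here they belong to $(d-1)$-tuples of indices, and the informative statistics are high-dimensional cycles. We use the cumulant method of Schramm and Wein (2022). Our algorithm follows Hopkins and Steurer (2017) and Mao et al. (2024) in summing over structures of logarithmic size by color coding (Alon et al., 1995).

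The main difficulty is to count the cycles that have almost the fewest cells possible for their number of indices. The balanced lower bound theorem of Goff et al. (2011) was extended to normal pseudomanifolds, with its equality case, by Klee and Novik (2016). Building on Fogelsanger (1988), Oba (2023) extended its edge inequality to minimal cycles. A sharp threshold also requires a description of the cycles *near* equality, with an error linear in the excess. Theorem 12 provides one. To our knowledge it is new even for spheres.

Sections 2 and 3 present and analyze the algorithm. Section 4 proves the stability theorem, and Section 5 the lower bounds. Three routine proofs are in the Appendix. Implied constants depend only on $d$, $L$, and $\epsilon$.

## 2. THE NESTED VOTING ALGORITHM

Let $\omega=e^{2\pi i/L}$. To *round* a complex number is to return the $b\in\mathbb Z_L$ for which $\omega^b$ is closest to it in argument. A *cube* is a box of side 2, and its cells are its *corners*. Write $|\tau-\sigma|$ for the number of directions in which two cells differ.

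**Observation 1.** *If $\sigma$ is a corner of a cube in an additive array, then*
$$b_\sigma=\sum_{\tau\ne\sigma}(-1)^{|\tau-\sigma|+1}b_\tau,$$
*where $\tau$ runs over the other corners.*

Indeed, the alternating sum over a cube annihilates any array that is constant in one direction. Each cube through $\sigma$ thus casts a vote for $b_\sigma$. We get more votes by applying the identity again to the terms on the right.

**Ballots.** Start with the set $\{\sigma\}$, and call $\sigma$ the *root*. To *expand* a cell $\tau$ of the current set, choose one unused index in each direction. These indices and $\tau$ span a cube. Replace $\tau$ by the other $q$ corners. We call $\tau$ the *base* of this cube and the chosen indices its *own* indices.

A set $T$ obtained by one or more expansions is a *ballot*. Its cubes form a $q$-ary tree, with one possible child at each non-base corner. Observation 1 expresses $b_\sigma$ as a signed sum of the entries of $B$ on $T$. The same signed sum of the entries of $A$ is denoted by $\mathrm{vote}(T)$.

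**Observation 2.** *(a) The set $T\cup\{\sigma\}$ meets every line in zero or two cells. A subset of $T$ is determined by the parities of its intersections with the lines.*

*(b) Given $\sigma$, the set $T$ determines its tree and the own indices of every cube.*

**Proof.** By induction on the expansions, $T\cup\{\sigma\}$ meets each line in zero or two cells and is connected through lines. A subset that meets every line evenly is therefore empty or contains $\sigma$. This proves (a).

For (b), join two indices when they occur in a common cell. An expansion destroys no edge, so the resulting graph is obtained by gluing the graphs $K_{2,\dots,2}$ of the cubes along cliques. Since $K_{2,\dots,2}$ has no separating clique, its induced copies are exactly the cubes. Two cubes have a common corner only if they are parent and child, and only the top cube contains $\sigma$. ■

The algorithm has three phases. The first locates the cluster.

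**The first phase voting:**

1. For each index $x$, consider all pairs $(\sigma,Q)$ in which $Q$ is a cube and $\sigma$ is a corner of $Q$ containing $x$.
2. Let $W_x$ be the sum, over these pairs, of $\omega^{\sum_{\tau\in Q}(-1)^{|\tau-\sigma|}a_\tau}$.
3. Select $x$ if $\operatorname{Re}W_x>\frac12k^{d-1}(k-1)^d\rho^{2^d}$.

The other phases work inside the selected box. Put $\lambda=1+\epsilon/2$, and choose a constant $G$ with $(1-1/G)^d(1+\epsilon)>\lambda$. In each direction, *hold out* $\lceil k/G\rceil$ indices. The remaining indices form a box $U$ of side $m$.

Let $t=\lceil\log k/\log\lambda\rceil$ and $\ell=d(2t+1)$. Fix two of the $q$ child positions. For $\sigma\in U$, let $\mathcal T_\sigma$ consist of the ballots in $U$ with root $\sigma$ whose top cube has subtrees of $t$ cubes at these two positions and no other children. Each has $\ell$ own indices in total.

**The second phase voting:**

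1. Draw $\lceil ke^\ell\rceil$ independent uniform colorings of the indices with $\ell$ colors.
2. Let $w_T$ be the number of colorings in which the own indices of $T$ all have different colors.
3. For each $\sigma\in U$, round $S_\sigma=\sum_{T\in\mathcal T_\sigma}w_T\,\omega^{\mathrm{vote}(T)}$ to obtain $\hat b_\sigma$.

The third phase removes the remaining errors. Fix a reference cell $o\in U$. Suppose that the held-out indices of a cell $\sigma$ lie in the set of directions $P\ne\emptyset$. For $P'\subseteq P$, let $\sigma^{P'}$ be obtained by substituting the indices of $o$ in the directions $P'$. Define
$$r_\sigma=\sum_{\emptyset\ne P'\subseteq P}(-1)^{|P'|+1}b_{\sigma^{P'}}.$$
As a function of the other $j=d-|P|$ indices, $b_\sigma-r_\sigma$ is additive of order $j$. It is zero if $j=0$.

**The third phase voting:** For $|P|=1,\dots,d$ in turn, and for every such cell $\sigma$:

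1. Compute $\hat r_\sigma$ from the estimates already made. If $j=0$, set $\hat b_\sigma=\hat r_\sigma$.
2. Otherwise, take every $j$-dimensional cube through $\sigma$ that uses indices of $U$ in the directions outside $P$. Its vote is $\sum_{\tau\ne\sigma}(-1)^{|\tau-\sigma|+1}(a_\tau-\hat r_\tau)$.
3. Round the sum of $\omega^{\mathrm{vote}}$ over these cubes, and add $\hat r_\sigma$ to obtain $\hat b_\sigma$.

We output the estimates for the cells whose indices are all held out. Running the last two phases for $G^d$ choices of held-out sets covers the whole cluster.

## 3. ANALYSIS OF THE ALGORITHM

Throughout this section, $\Phi\ge1+\epsilon$ and $\Psi\ge n^\epsilon$. In particular, $k\ge\sqrt n$ and $\rho^{-2}=O(k^{1/\mu})$. We assume $\theta\ge1/2$, adding noise and halving $\epsilon$ if necessary. Every value of every entry then has probability at least $1/(2L)$.

We need the following consequence of hypercontractivity.

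**Lemma 1 (O'Donnell, 2014, Chapter 10).** *Let $g$ have degree at most $D$ in independent finite random variables whose values all have probability at least $\eta$. For every $p>2$, $\|g\|_p\le C(p,D,\eta)\|g\|_2$.*

By Markov's inequality, a statistic of constant degree and variance $n^{-\Omega(1)}M^2$ is within $o(M)$ of its mean, except with probability smaller than any power of $1/n$.

Let $X$ and $X'$ be products of terms $\omega^{\pm a_\tau}$ over sets of cells $T$ and $T'$. Factoring out the unshared cells gives
$$|\operatorname{Cov}(X,X')|\le\rho^{|T\triangle T'|}.\tag{1}$$
The covariance is zero if $T\cap T'=\emptyset$ or if some cell of $T\triangle T'$ is outside the cluster.

**Lemma 2.** *With probability $1-o(1)$, the first phase selects exactly the indices of the cluster.*

**Proof.** See the Appendix. ■

We may therefore analyze the other phases on the true cluster. The constant $\gamma$ enters through the number of $q$-ary trees with $u$ nodes, which satisfies
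$$\frac{\gamma^u}{(qu+1)^2}\le\frac1{(q-1)u+1}\binom{qu}{u}\le\gamma^u.\tag{2}$$
By Observation 2(b), $|\mathcal T_\sigma|\ge\ell^{-O(1)}(\gamma^{1/d}m)^\ell$.

**Lemma 3.** *For every $T\in\mathcal T_\sigma$,*
$$\frac1{|\mathcal T_\sigma|}\sum_{T'\in\mathcal T_\sigma:\ T\cap T'\ne\emptyset}\rho^{-2|T\cap T'|}=k^{-\Omega(1)}.$$

**Proof.** The sum decreases with $\rho$, so we may assume $\gamma m^d\rho^{2\mu d}=\lambda$.

Call an index *old* if it occurs in $T\cup\{\sigma\}$. Call a cell or cube *full* if all its indices are old. Suppose that $T'$ has $s$ old own indices, and put
$$J=T\cap T',\qquad \Lambda=\mu s+1-|J|.$$

Follow the number of full cells while $T'$ is built. It starts at 1. An expansion with $a$ old own indices changes it by $2^a-2$ if the base is full. If the base is not full, the change is zero for $a=0$ and at most $2^{a-1}$ otherwise.

Define the *loss* of the cube as $\mu a$ minus this change. Concavity in $a$ gives three cases:

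- The loss is 0 if the cube is full, or if $a=0$ and the base is not full.
- The loss is 1 if $a=0$ and the base is full.
- The loss exceeds 1 in every other case.

Every cell of $J$ is full. Hence $\Lambda$ equals the total loss plus the number of full cells in $T'\setminus J$.

We count the ballots $T'$ with given $s$ and $\Lambda$. By Observation 2(a), the set $T'\setminus J$ determines $J$, so it suffices to describe $T'\setminus J$. It has at most $\Lambda$ full cells, with $\ell^{O(1)}$ choices for each. Its other cells are determined by the forest of non-full cubes.

Each root of this forest has a full base, and so has positive loss. Thus there are at most $\Lambda$ roots. Similarly, at most $d\Lambda$ own indices in the forest are old, so the forest has at most $(\ell-s)/d+\Lambda$ cubes. Specify the bases of its roots, its shape, its old own indices, and its $\ell-s$ other indices. By (2), the number of choices is at most
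$$\ell^{O(\Lambda+1)}(\gamma^{1/d}m)^{\ell-s}.$$
Since $\rho^{-2|J|}=\rho^{2(\Lambda-1)}m^s(\gamma/\lambda)^{s/d}$, these ballots contribute at most
$$\ell^{O(\Lambda+1)}\lambda^{-s/d}\rho^{2(\Lambda-1)}.\tag{3}$$
Here $\Lambda$ is a multiple of $1/d$, $\ell=O(\log k)$, and $\rho=k^{-\Omega(1)}$. The terms with $\Lambda>1$ therefore sum to $k^{-\Omega(1)}$.

Suppose that $\Lambda\le1$. Either every cube is full, or the forest has one root, this root has $a=0$, and every other cube has loss zero. If that root is the top cube, then descending through the tree shows that $s=0$ and $J=\emptyset$. In every remaining case, one of the two subtrees of $t$ cubes is entirely full. Then $s\ge dt$, and (3) is at most $\ell^{O(1)}k^{-1+1/\mu}$. ■

**Lemma 4.** *The second phase takes polynomial time, and $\Pr(\hat b_\sigma\ne b_\sigma)=k^{-\Omega(1)}$ for each $\sigma\in U$.*

**Proof.** The weights $w_T$ are binomial with a common mean of at least $k$. By the Chernoff bound, they are all within a factor 2 of this mean, except with probability $2(dk)^\ell e^{-k/8}$. Fix such weights.

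The mean of $S_\sigma$ is $\omega^{b_\sigma}\rho^{\mu\ell+1}\sum_Tw_T$. By (1) and Lemma 3, its variance is $k^{-\Omega(1)}|ES_\sigma|^2$. Chebyshev's inequality gives the error bound.

For the running time, fix $\sigma$ and a coloring, and forbid the indices of $\sigma$ as own indices. For a cell $\tau$ and a color set $C$, let $W(\tau,C)$ be the sum of $\omega^{\mathrm{vote}}$ over ballots with root $\tau$ whose own indices use each color of $C$ once and no other color. Set $W(\tau,\emptyset)=\omega^{a_\tau}$.

To compute $W(\tau,C)$, enumerate the top cube and the distribution of the remaining colors among its $q$ other corners. Multiply the corresponding table entries, conjugating those with a negative sign, and add the products. Restricting the last step to the prescribed subtree sizes gives this coloring's contribution to $S_\sigma$. The total time is $k^{O(d)}2^{O(\ell)}$. ■

**Lemma 5.** *With probability $1-o(1)$, the third phase is correct on every cell whose indices are all held out.*

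**Proof.** See the Appendix. ■

Lemmas 2, 4, and 5, with a union bound over the $G^d$ runs, give the following theorem.

**Theorem 6.** *Fix $d\ge4$, $L\ge2$, and $\epsilon>0$. If $\Phi\ge1+\epsilon$ and $\Psi\ge n^\epsilon$, then for every cluster and every additive $B$, the nested voting algorithm runs in polynomial time and outputs the cluster and $B$ with probability $1-o(1)$.*

## 4. THE STRUCTURE OF NEARLY EXTREMAL CYCLES

Ballots are one way to cancel an additive pattern. This section shows that every comparably economical way is close to a ballot.

A *cycle* is a finitely supported array $z$, with entries in an abelian group, whose line sums all vanish. Its *cells* are those with nonzero entries, and its *indices* are those that occur in its cells. An *edge* is a pair of indices in a common cell. We write $f$, $v$, and $e$ for the numbers of cells, indices, and edges. Regarding cells as facets identifies $z$ with a simplicial $(d-1)$-cycle whose vertices are properly $d$-colored, that is, a *balanced* cycle.

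A nonzero cycle is *minimal* if its restriction to a nonempty proper subset of its cells is never a cycle. Every cycle is a sum of minimal cycles with disjoint sets of cells.

The slice $z_x$ at an index $x$ is a cycle of order $d-1$. By induction, a nonzero cycle has at least two indices in each direction and at least $2^d$ cells. We write $x*w$ for the array that equals $w$ on the slice $x$ and is zero elsewhere.

The *excess* of $z$ is
$$\Delta(z)=f-2-\mu(v-d).$$
It is a multiple of $1/d$, and it vanishes for a ballot together with its root. We write $f_x$ and $\Delta_x$ for the number of cells and the excess of $z_x$, the latter computed for order $d-1$.

We use one result from rigidity theory.

**Lemma 7 (Oba, 2023, Theorem 4.1).** *Let $z$ be a minimal cycle of order at least 3 over any abelian group. The graph formed by its indices in any three directions, and the edges between them, is generically rigid in $\mathbb R^3$. That is, if this graph has $v'$ vertices, its generic rigidity matrix has rank $3v'-6$.*

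The rigidity matrix has one row per edge and three columns per vertex. The row of an edge is supported on the columns of its ends. In particular, the graph has at least $3v'-6$ edges. Summing over all triples of directions gives
$$2e\ge(d-1)(3v-2d).\tag{4}$$

**Splitting an index.** Suppose that $z$ is minimal but some slice $z_x$ is not. Move a proper subcycle of $z_x$ to a new index. The result is a cycle. It is minimal, since any subcycle would map back to a subcycle of $z$. Its excess is $\Delta(z)-\mu$.

Combining this operation with the classical McMullen–Perles–Walkup summation over vertex links (see Klee and Novik, 2016) gives the following lemma.

**Lemma 8.** *Every minimal cycle of order $d\ge3$ has $\Delta\ge0$. If $d=3$ and $\Delta=0$, its cells triangulate a sphere. If $d\ge4$ and all its slices are minimal, then*
$$\sum_x\Delta_x\le d\Delta.\tag{5}$$

**Proof.** For $d=3$, we have $3\Delta=(3f-2e)+2(e-3v+6)$. The first term is nonnegative because each edge is in at least two cells, and the second by (4).

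If $\Delta=0$, each edge is in exactly two cells. Gluing the triangles along their edges gives a closed surface, which is connected by minimality. It has at least $v$ vertices, so its Euler characteristic is at least $v-f/2=2$. It is therefore a sphere with exactly $v$ vertices.

For $d\ge4$, split indices until all slices are minimal. This only decreases the excess, and it terminates because $v\le df$. Then
$$df=\sum_xf_x=2v+\frac{2^{d-1}-2}{d-1}\bigl(2e-(d-1)v\bigr)+\sum_x\Delta_x.\tag{6}$$
Substituting (4) gives (5). By induction on $d$, every $\Delta_x$ is nonnegative. ■

**Models.** Color the links (graph edges) of the $d$-dimensional cube graph by their directions. To *splice* two components of a graph built from such cubes, delete one node from each and, for each color, join the two former neighbors in that color.

A *model* of $z$ is a graph obtained from disjoint cubes by splices, together with an injective assignment of the cells of $z$ to its nodes. The splices form a forest on the cubes, and their order is immaterial. Each component is the dual graph of a connected sum of cross-polytope boundaries, called a *stacked cross-polytopal sphere*.

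A link of color $i$ is *faithful* if both its ends carry cells, these cells differ only in direction $i$, and their entries are opposite. The *defect* $\operatorname{def}(z)$ is the least number of unfaithful links in a model of $z$.

**Lemma 9.** *(a) $\operatorname{def}(z)\le d2^{d-1}f$.*

*(b) If $z$ and $z'$ have $c$ common cells, then $\operatorname{def}(z+z')\le\operatorname{def}(z)+\operatorname{def}(z')+2dc$.*

*(c) If they have exactly one common cell and cancel there, then $\operatorname{def}(z+z')\le\operatorname{def}(z)+\operatorname{def}(z')$.*

**Proof.** For (a), use a separate cube for each cell. For (b), take the union of two models. Only links at the nodes of common cells can cease to be faithful. For (c), splice the models at the common cell. Two faithful links of the same color combine into a faithful link. ■

Put $M=\max\{1000,2^d\}$. By (a) and (b), adding a cycle with at most $2M$ cells raises the defect by at most a constant $K=K(d)$.

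Call a minimal cycle $z$ *reducible* if there are minimal cycles $z_1,\dots,z_r$, with $r\ge0$, satisfying one of the following.

- **(R1)** $\sum_i\Delta(z_i)<\Delta(z)$ and $\operatorname{def}(z)\le\sum_i\operatorname{def}(z_i)+K$.
- **(R2)** $\sum_i\Delta(z_i)=\Delta(z)$, each $z_i$ has fewer cells than $z$, and $\operatorname{def}(z)\le\sum_i\operatorname{def}(z_i)$.

A cycle with a non-minimal slice satisfies (R1), because a model of the split cycle is also a model of $z$. The next two lemmas give further reductions. Both use the identity
$$\sum_i\Delta(z_i)-\Delta(z)=\Bigl(\sum_if_i-f\Bigr)-2(r-1)-\mu\Bigl(\sum_iv_i-v-d(r-1)\Bigr),\tag{7}$$
where $z_i$ has $f_i$ cells and $v_i$ indices.

**Lemma 10.** *Let $z$ and its slice $z_x$ be minimal. Suppose that a nonzero cycle $w\ne z_x$ of order $d-1$ has at most $M$ cells and agrees with $z_x$ on all but exactly $h$ of them. If $2h<\mu$, then $z$ is reducible.*

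**Proof.** Minimality of $z_x$ gives $h\ge1$. Take a new index $x'$, and decompose
$$z'=z-x*w+x'*w$$
into disjoint minimal cycles $z_1,\dots,z_r$.

Let $\pi$ identify $x'$ with $x$, adding the entries of cells that collide. Then $\pi z'=z$. Exactly $h$ pairs of cells collide, one for each disagreement between $w$ and $z_x$. Thus $\sum_if_i\le f+2h$, with equality only if every pair cancels.

Form a multigraph on $\{1,\dots,r\}$ with one edge for each colliding pair, allowing loops. Each component projects to a restriction of $z$ that is a cycle. This restriction is nonzero, since the component has at least $2^d>2h$ cells. Minimality of $z$ shows that the multigraph is connected.

Order the $z_i$ so that each one after the first is joined to an earlier one. After projection, each of these shares at least $d$ indices with its predecessors. Hence
$$\sum_iv_i\ge v+d(r-1).\tag{8}$$

If $h>r-1$, then (8) is strict. Indeed, either there is a loop, so some $z_i$ contains both $x$ and $x'$, or some $z_i$ shares two distinct projected cells with its predecessors. In this case (7) is at most $2h-\mu<0$. If $h=r-1$, then (7) is at most zero.

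Whenever (7) is negative, (R1) holds, since $z-z'$ has at most $2M$ cells. If (7) is zero, the multigraph is a tree, every pair cancels, and no $z_i$ contains both $x$ and $x'$. Then $z$ is assembled from the copies $\pi z_i$ by the operation in Lemma 9(c). Since $r\ge2$ and $f=\sum_if_i-2(r-1)$, condition (R2) holds. ■

For $d=4$, the cells through an edge form a cycle of order 2. Such a cycle is a $2\times2$ box with alternating entries, or it has at least six cells. In the first case we call it a *square*, with the edge as its *axis* and its other four indices as its *rim*.

**Lemma 11.** *Let $z$ be a minimal cycle of order 4 with minimal slices. If some index $x$ on the rim of a square has $\Delta_x=0$ and $f_x\le1000$, then $z$ is reducible.*

**Proof.** By Lemma 8, the cells of $z_x$ triangulate a sphere $S$. Suppose that $S$ has a separating triangle. One side of it, together with the triangle, is a properly 3-colored sphere. The alternating entries of $z_x$ on that side extend to a cycle $w$ on this sphere, and Lemma 10 applies with $h=1$. We may therefore assume that $S$ has no separating triangle.

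Let $y$ be the other rim index in the direction of $x$. Put $z_0=x*z_x-y*z_x$, and decompose $z-z_0$ into disjoint minimal cycles $z_1,\dots,z_r$.

Let $c$ be the number of faces $\tau$ of $S$ for which $z-z_0$ vanishes on the cell $y\tau$. The square gives $c\ge2$. Also $\sum_if_i\le f-2c$.

Let $S_i$ be the set of faces $\tau$ of $S$ for which $y\tau$ is a cell of $z_i$. These sets partition the remaining faces of $S$. Each is nonempty, since otherwise $z_i$ would be a proper restriction of $z$. Every $z_i$ contains $y$, and every index outside $V(S)\cup\{x,y\}$ occurs in some $z_i$. Therefore
$$\sum_iv_i-v\ge r-2+\sum_i|V(S_i)|-|V(S)|.$$

Complete the plane graph formed by $S_i$ to a triangulation on the same vertices. It has
$$t_i=2|V(S_i)|-4-|S_i|\ge1$$
faces outside $S_i$. Euler's formula also gives $2|V(S)|=4+c+\sum_i|S_i|$. Substituting in (7), with $\mu=7/2$, we obtain
$$\sum_i\Delta(z_i)-\Delta(z)\le\frac14\Bigl(8-c-\sum_i(7t_i-6)\Bigr).\tag{9}$$

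If some $t_i\ge2$, the right side is negative. If $t_i=1$, then $S_i$ is a disk bounded by a triangle of $S$. This triangle is not separating and $c\ge2$, so $S_i$ is a single face. Thus, when every $t_i=1$, the right side of (9) is $(8-f_x)/4\le0$.

If the left side of (9) is negative, (R1) holds because $z_0$ has at most $2M$ cells. Otherwise $f_x=8$, every $S_i$ is one face, and $\sum_if_i=f-2c$. Then $z_0$ is a cube, with defect zero. Each $z_i$ meets it in one cell and cancels there. Lemma 9(c) gives (R2). ■

**Theorem 12.** *For every $d\ge4$ there is a constant $C_d$ such that every minimal cycle of order $d$, over any abelian group, satisfies*
$$\operatorname{def}(z)\le C_d\,\Delta(z).$$

**Proof.** We use induction on $d$ and, for fixed $d$, lexicographic induction on $(\Delta,f)$. If $C_d\ge dK$, the induction step holds for every reducible cycle.

Let $z$ be irreducible. Its slices are then minimal. By Lemma 9(a), it suffices to show that $z$ is a cube or $f=O(\Delta)$, with a constant independent of $C_d$.

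*Case $d=4$.* Let $H$ be the set of indices with $\Delta_x>0$ or $f_x>1000$. Each $\Delta_x$ is an integer, so (5) gives $|H|\le4\Delta+0.004f$. Equation (6) reads $4f=4e-4v+\sum_x\Delta_x$. Hence
$$v-\Delta\le e-f\le v.$$

Let $e_H$ be the number of edges inside $H$. In each of the four graphs of Lemma 7, the rows of these edges have rank at most three times the number of vertices in $H$. Every other row adds at most 1 to the rank. Summing over the four graphs gives
$$9v-24\le9|H|+2(e-e_H).$$
Since $e\le f+v=4.5v-12+\Delta$, it follows that $2e_H\le9|H|+2\Delta$.

Let $N$ be the number of squares. Counting incidences of cells and edges gives $6f\ge4N+6(e-N)$, so $N\ge3v-3\Delta$.

By Lemma 11, every rim lies in $H$. If a cell has an index outside $H$, that index belongs to the axis of every square through the cell. Such a cell is therefore in at most three squares. Counting the squares whose axis is not inside $H$ gives $4(N-e_H)\le3f$.

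Together, these bounds give $12v\le3.072f+88\Delta$. Since $3.5v=f+12-\Delta$, we conclude that $f\le300\Delta$.

*Case $d\ge5$.* We claim that every slice is a cube or satisfies $f_x\le2^{d+1}C_{d-1}\Delta_x$.

Suppose that $z_x$ violates the claim. By induction, it has a model with at most $C_{d-1}\Delta_x$ unfaithful links. This model uses at least $f_x/2^{d-1}>4C_{d-1}\Delta_x$ cubes. Since the splices form a forest, at least half the cubes have lost at most two nodes. Each link touches at most two cubes. Hence some cube has lost at most two nodes and has only faithful links at its surviving nodes.

Each half of this cube is a cube graph of dimension $d-2\ge3$, which stays connected when two nodes are deleted. The surviving cells therefore use exactly two indices in each direction, and their entries alternate. Complete them to a cube cycle $w$. Then $w\ne z_x$, and Lemma 10 applies because $2h\le4<6\le\mu$. This contradicts irreducibility and proves the claim.

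By the claim and (5), $df\le2^{d-1}v+O(\Delta)$. On the other hand, $df\ge(2^d-2)v-d(2^d-4)$ by Lemma 8. Thus $v\le2d+O(\Delta)$. If $\Delta=0$, then $z$ is a cube. Otherwise $\Delta\ge1/d$, and $f=O(\Delta)$. ■

The theorem fails for $d=3$, where every properly 3-colored triangulated sphere has excess zero.

## 5. LOWER BOUNDS FOR LOW-DEGREE ESTIMATORS

Let $B$ be uniform among the additive arrays. For an array $z$ over $\mathbb Z_L$,
$$E\,\omega^{\sum_\tau z_\tau b_\tau}=\begin{cases}1&\text{if $z$ is a cycle,}\\0&\text{otherwise.}\end{cases}\tag{10}$$

For $j\ne0$, let $X_{\tau,j}=\omega^{jb_\tau}$ if $\tau$ is in the cluster, and $X_{\tau,j}=0$ otherwise. Let $Y$ be a function of the cluster and $B$. For an array $\alpha$ over $\mathbb Z_L$ with $|\alpha|$ nonzero entries, let $\kappa_\alpha$ be the joint cumulant of $Y$ and the variables $X_{\tau,\alpha_\tau}$ with $\alpha_\tau\ne0$.

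Recall that a joint cumulant is a sum over set partitions $\Pi$ of the variables. The term of $\Pi$ is $(-1)^{|\Pi|-1}(|\Pi|-1)!$ times the product of the moments of its blocks. For $N$ variables, the absolute values of these coefficients sum to at most $N^N$. A cumulant vanishes if its variables split into two nonempty independent groups.

The next lemma adapts the bound of Schramm and Wein (2022) to our noise.

**Lemma 13.** *If $g$ is a complex function of degree at most $D$, then*
$$|E[g(A)Y]|^2\le E|g(A)|^2\sum_{|\alpha|\le D}(\rho^2/\theta)^{|\alpha|}|\kappa_\alpha|^2.$$

**Proof.** See the Appendix. ■

**Theorem 14.** *Fix $d\ge4$, $L\ge2$, and $\epsilon\in(0,1)$. There are $\delta,C>0$ such that the following holds for large $k$. Let the cluster be fixed, let $B$ be uniform, and suppose that $\Phi\le1-\epsilon$. For every cell $\sigma$ of the cluster, every nonzero $j\in\mathbb Z_L$, and every $g$ of degree at most $k^\delta$,*
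$$|E[g(A)\,\omega^{-jb_\sigma}]|^2\le C\rho^2\,E|g(A)|^2.$$

**Proof.** Apply Lemma 13 with $Y=\omega^{-jb_\sigma}$, and put $p=\rho^2/\theta$. Suppose that $\kappa_\alpha\ne0$, and let $F$ consist of $\sigma$ and the support of $\alpha$. Then $F$ lies in the cluster, and by (10), $\alpha-j\mathbf 1_\sigma$ is a cycle. The case $F=\{\sigma\}$ contributes $p$, so assume $|F|\ge2$.

*Step 1: $F$ carries a minimal cycle.* List all $\mathbb Z_L$-cycles supported in $F$, and regard them as the coordinates of a single cycle $z$ over a power of $\mathbb Z_L$. (Enlarging the coefficient group in this way is a device of Nevo, 2008.)

Suppose that the restriction of $z$ to a nonempty proper subset $F'\subset F$ is a cycle, possibly zero. Then every cycle supported in $F$ restricts to cycles on $F'$ and on $F\setminus F'$. By (10), the entries of $B$ on these two sets are independent, so $\kappa_\alpha=0$. This contradiction shows that $z$ is minimal and that its set of cells is $F$.

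Let $f$, $v$, and $\Delta$ be its parameters. Take an optimal model, discarding components that carry no cell. By Theorem 12, it has $h=O(\Delta)$ unfaithful links.

*Step 2: counting the sets $F$.* A component with no unfaithful link is a subcycle, so the model has at most $h+1$ components. At most $h$ nodes carry no cell. If the model uses $u$ cubes, counting nodes gives $(2^d-2)u+2\le f+h$, that is,
$$du\le v-d+O(\Delta).$$
A component rooted at a node is described by a $q$-ary tree. By (2), there are at most $\gamma^{(v-d)/d}f^{O(\Delta+1)}$ choices for the graph, its unfaithful links, its empty nodes, and the node of $\sigma$.

Call two cells *$i$-equivalent* if they are joined by a path of faithful links avoiding color $i$. Such cells have the same $i$th index. Deleting the links of color $i$ from a component with $u'$ cubes leaves $u'+1$ pieces, since each added cube contributes one. Deleting an unfaithful link adds at most one more. Over all directions, the number of classes is therefore at most
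$$d(u+h+1)+dh\le v+O(\Delta).$$
There are $f^{O(\Delta+1)}$ ways to decide which classes have equal indices, and at most $k^{v-d}$ ways to choose the indices outside $\sigma$. The number of sets $F$ with given $v$ and $\Delta$ is thus at most
$$(\gamma k^d)^{(v-d)/d}f^{O(\Delta+1)}.\tag{11}$$

*Step 3: bounding the cumulants.* The faithful links divide $F$ into at most $2h+1$ components. Every cycle supported in $F$ has opposite entries at the ends of a faithful link. Hence $F$ arises from at most $L^{2h+1}$ arrays $\alpha$.

In a partition with a nonzero term, every block gives a cycle, by (10). Two cells other than $\sigma$ that are joined by a faithful link must then lie in the same block. Only partitions of $O(\Delta+1)$ groups of variables contribute, and so $|\kappa_\alpha|\le f^{O(\Delta+1)}$.

*Step 4: summation.* We have $|\alpha|\ge f-1=1+\Delta+\mu(v-d)$. Also $p=k^{-\Omega(1)}$ and $\theta\to1$, so $\gamma k^dp^{\mu d}\le1-\epsilon/2$ for large $k$. By (11) and Step 3, the sum in Lemma 13 is at most
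$$p+p\sum_{v,\Delta}(1-\epsilon/2)^{(v-d)/d}\,(pf^{C'})^{\Delta}f^{C'}$$
for a constant $C'$, where only terms with $f\le k^\delta+1$ occur. For small $\delta$, these terms have $pf^{C'}\le1/2$. Since $f=O(v+\Delta)$, the double sum is bounded. ■

The location threshold needs only Lemma 8.

**Theorem 15.** *Fix $d\ge4$, $L\ge2$, and $\epsilon>0$. Let each index join the cluster independently with probability $k/n$, and let $B$ be uniform. Suppose that $k\ge\sqrt n$ and $\Psi\le n^{-\epsilon}$. Let $Y$ indicate whether a given index is in the cluster. For some $\delta>0$, every $g$ of degree at most $n^\delta$ satisfies*
$$|E[g(A)Y]|^2\le(1+o(1))(k/n)^2\,E|g(A)|^2.$$

**Proof.** The term $\alpha=0$ in Lemma 13 is $(k/n)^2$. For any other nonzero term, $\alpha$ is a cycle that contains the given index, and its cells are connected through shared indices. Suppose that it has $f$ cells and $v$ indices.

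Decompose $\alpha$ into minimal cycles. Each has $v_i\ge2d$, so Lemma 8 gives
$$f_i\ge2+\mu(v_i-d)\ge\frac{2^d}{2d-1}(v_i-1).$$
Connectivity gives $v-1\le\sum_i(v_i-1)\le(2d-1)f/2^d$.

There are at most $(dn)^{v-1}(Lv^d)^f$ such arrays, and each has $|\kappa_\alpha|\le(f+1)^{f+1}(k/n)^v$. Since $k^2/n\ge1$ and $\theta\to1$, their total contribution is at most
$$(k/n)^2\sum_{2^d\le f\le n^\delta}\bigl(f^{O(1)}\Psi^{1/2^d}\bigr)^f.$$
For small $\delta$, the sum is $o(1)$. ■

## 6. CONCLUSION

In arrays of order at least four, nesting the references lets voting tolerate polynomially smaller values of $\rho$ than a single reference does. For a uniform pattern modulo $L$, no low-degree estimator improves the resulting threshold, even by a constant factor. The reason is Theorem 12: every nearly optimal way to cancel an additive pattern is a forest of cubes with few faulty links.

Several questions remain. The exponent in the running time grows as $\epsilon\to0$, and we have not sought a practical implementation. The location threshold is determined only in the exponent. Finally, patterns that are additive over the integers may be easier to recover than the uniform patterns used in the lower bounds.

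## 7. APPENDIX: THE DEFERRED PROOFS

**Proof of Lemma 2.** The mean of $W_x$ is $M_0=k^{d-1}(k-1)^d\rho^{2^d}$ if $x$ is in the cluster, and zero otherwise.

Two cubes through $x$ with a common cell intersect in a box of $2^j$ cells, for some $0\le j\le d$. Together they have $3d-j-1$ indices other than $x$. The pairs with $j=d$ contribute $O(n^{2d-1})=O(M_0^2/\Psi)$ to the variance.

For $j\le d-2$, every index occurs in an unshared cell, so the covariance vanishes unless all indices are in the cluster. For $j=d-1$, the same holds with the exception of one index. By (1), the pairs with a given $j<d$ contribute
$$O\bigl(M_0^2\,k^{-(d+j-1)}\rho^{-2^{j+1}}\bigr),$$
with an extra factor $n/k\le k$ when $j=d-1$. Since $\rho^{-2^{j+1}}=O(k^{2^{d-1}/\mu})=O(k^{4d/7})$, each contribution is $O(M_0^2k^{1-3d/7})$.

The variance is thus $n^{-\Omega(1)}M_0^2$. Lemma 1 and a union bound over the indices finish the proof. ■

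**Proof of Lemma 5.** Let $\zeta=2^{-d-3}/L$, and let $E_0\subseteq U$ be the set of errors of the second phase. Define $E_{p+1}$ as the set of cells $\sigma\in U$ for which some subarray through $\sigma$ has more than a $\zeta$ fraction of its cells in $E_p$. Here a subarray is obtained by letting any set of directions, possibly empty, vary over $U$. In particular, $E_p\subseteq E_{p+1}$.

These sets are determined by the second phase. By Lemma 4 and repeated use of Markov's inequality, $\Pr(\sigma\in E_p)=o(1)$ uniformly for $\sigma\in U$ and $p\le d$.

The *shadow* of a cell is obtained by replacing its held-out indices by those of $o$. We show by induction on $p$ that, with probability $1-o(1)$, the estimate is correct for every cell with at most $p$ held-out indices whose shadow is outside $E_p$. This is immediate for $p=0$.

Take such a cell $\sigma$ with exactly $p\ge1$ held-out indices. Every cell used in $\hat r_\sigma$ has the same shadow as $\sigma$, so $\hat r_\sigma=r_\sigma$. This settles the case $p=d$.

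Suppose that $j=d-p\ge1$. Condition on the colorings and on all entries with fewer than $p$ held-out indices. The entries $a_\tau$ in the votes remain independent. By the definition of $E_p$, at most a $(1+o(1))2^d\zeta$ fraction of the votes use an incorrect $\hat r_\tau$. The sum in the third phase therefore has mean
$$(m-1)^j\rho^{2^j-1}\omega^{b_\sigma-r_\sigma}(1+\eta),\qquad|\eta|\le\frac{1+o(1)}{4L}.$$

Two voting cubes that share $i$ indices outside $\sigma$ share $2^i-1$ cells other than $\sigma$. By (1), the ratio of the variance to the squared mean is
$$O\Bigl(\sum_{i=1}^jk^{-i+(2^i-1)/\mu}\Bigr)=k^{-\Omega(1)},$$
because $2^i-1<\mu i$ for $1\le i\le d-1$. By Lemma 1, rounding succeeds for all these cells simultaneously. This completes the induction.

A cell whose indices are all held out has shadow $o$, and $o\notin E_d$ with probability $1-o(1)$. ■

**Proof of Lemma 13.** Expand $g=\sum_{|\alpha|\le D}g_\alpha\prod_\tau\omega^{\alpha_\tau a_\tau}$. For $j\ne0$, put $\psi_{\tau,j}=\omega^{ja_\tau}-\rho X_{\tau,j}$.

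Given the cluster and $B$, these variables are centered and independent across cells. At one cell, their covariance matrix is at least $\theta I$. This is because the law of $a_\tau$ is a mixture in which the uniform law has weight at least $\theta$.

Write $\beta\preceq\alpha$ if $\beta$ is a restriction of $\alpha$, and let $X^\alpha$ and $\psi^\alpha$ denote the products over the support of $\alpha$. Then $g=\sum_\beta\psi^\beta G_\beta$, where
$$G_\beta=\sum_{\alpha\succeq\beta}g_\alpha\rho^{|\alpha|-|\beta|}X^{\alpha-\beta}.$$
Terms with different supports are conditionally orthogonal. Among the terms with one support, the conditional Gram matrix is a tensor product, and is at least $\theta^{|\beta|}I$. By Jensen's inequality,
$$E|g|^2\ge\sum_\beta\theta^{|\beta|}E|G_\beta|^2\ge\sum_\beta\theta^{|\beta|}|EG_\beta|^2.$$
The moment–cumulant identity $E[YX^\alpha]=\sum_{\beta\preceq\alpha}\kappa_\beta\,EX^{\alpha-\beta}$ gives
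$$E[gY]=\sum_\beta\rho^{|\beta|}\kappa_\beta\,EG_\beta.$$
The lemma follows from the Cauchy–Schwarz inequality. ■

## REFERENCES

Alon, N., Yuster, R., and Zwick, U. 1995. Color-coding. *J. ACM* 42, 844–856.

Dumer, I. 2004. Recursive decoding and its performance for low-rate Reed–Muller codes. *IEEE Trans. Inform. Theory* 50, 811–823.

Fogelsanger, A. 1988. *The Generic Rigidity of Minimal Cycles*. Ph.D. thesis, Cornell University.

Goff, M., Klee, S., and Novik, I. 2011. Balanced complexes and complexes without large missing faces. *Ark. Mat.* 49, 335–350.

Hopkins, S.B., and Steurer, D. 2017. Efficient Bayesian estimation from few samples: community detection and related problems. *Proc. FOCS* 379–390.

Klee, S., and Novik, I. 2016. Lower bound theorems and a generalized lower bound conjecture for balanced simplicial complexes. *Mathematika* 62, 441–477.

Kunisky, D. 2024. Low coordinate degree algorithms II: categorical signals and generalized stochastic block models. arXiv:2412.21155.

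Mao, C., Wu, Y., Xu, J., et al. 2024. Testing network correlation efficiently via counting trees. *Ann. Statist.* 52.

Nevo, E. 2008. Rigidity and the lower bound theorem for doubly Cohen–Macaulay complexes. *Discrete Comput. Geom.* 39, 411–418.

Oba, R. 2023. Rigidity of balanced minimal cycle complexes. arXiv:2310.05005.

O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press, Cambridge, UK.

Reed, I.S. 1954. A class of multiple-error-correcting codes and the decoding scheme. *IRE Trans. Inform. Theory* 4, 38–49.

Schramm, T., and Wein, A.S. 2022. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* 50, 1833–1858.

Singer, A. 2011. Angular synchronization by eigenvectors and semidefinite programming. *Appl. Comput. Harmon. Anal.* 30, 20–36.

Sohn, Y., and Wein, A.S. 2025. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.

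Xiao, J., Wang, L., Liu, X., et al. 2008. An efficient voting algorithm for finding additive biclusters with random background. *J. Comput. Biol.* 15, 1275–1293.
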